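# A short proof of the oracle inequalities for variable selection through CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the variable selection procedure of Sauvé and Tuleau-Malot, which runs CART on every set of variables and minimizes a penalized criterion. Their four oracle inequalities, in binary classification and in regression with exponential moments, are derived from one estimate: an exponential moment of the overfit of a tree with $|T|$ leaves is at most $2^{|T|}$. In classification, this is the number of labellings of the leaves. In regression, it is the value of a Gaussian integral, which a clipping argument makes available beyond sub-Gaussian noise. No concentration or empirical process theorem is needed, and the constants are explicit.

## 1. Introduction

This paper is about the oracle inequalities that justify variable selection through CART. They are due to Sauvé and Tuleau-Malot (2011), cited below as [ST], and our purpose is to give them one short proof.

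### 1.1. General framework and state of the art

The pruning step of CART (Breiman et al., 1984) uses a penalty proportional to the number of leaves. Gey and Nédélec (2005) justified it in Gaussian and bounded regression. [ST] add a term for the choice of variables, and treat the two frameworks by different methods.

In classification, [ST] combine Talagrand's inequality, a weighted maximal inequality and a local bound on an empirical process. Gey (2012) studies pruning under a weaker margin condition. For globally optimized trees, Gey and Mary-Huard (2014) rely on Koltchinskii's localization theorem, and Xu, Ghosh and Tan (2026) on localized Rademacher complexities. An older and more elementary method sums one exponential moment per predictor against a Kraft inequality (Barron, 1991; see also Zhang, 2006). Related counting arguments appear for dyadic trees in Scott and Nowak (2006) and Blanchard et al. (2007).

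In regression, the models are infinite and the squared noise may have no exponential moment. [ST] use the truncated chi-square inequality of Sauvé (2009), obtained from moment computations and Bernstein's inequality, within the scheme of Birgé and Massart (2007). Baraud (2010) proceeds by chaining. His histogram penalty needs no bound on the regression function, but asks for cells with of order $\log^2 n$ points rather than $\log n$.

For sub-Gaussian noise, it is classical to control a quadratic form by Gaussian integration (de la Peña, Klass and Lai, 2004; Hsu, Kakade and Zhang, 2012). The work closest to our regression argument is Spokoiny (2013). He treats local exponential moments by restricting the integral to a ball, and must then bound the Gaussian mass of translates of that ball from below.

### 1.2. Main goals

We prove the main result of [ST], namely their Propositions 1, 2, 4 and 5, together with the sub-Gaussian constants of their Remarks 2 and 3. We keep their numbering of the propositions. For completeness, we also include the two standard hold-out bounds, Propositions 3 and 6.

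The scheme is Barron's, and in classification we only observe that it applies. The step that we have not seen elsewhere is in regression. When the averages of the noise over the leaves lie in $[-A,A]$, clipping the integration variable to $[-A,A]$ can only increase the integrand. The Gaussian integral can therefore be taken over the whole model, and it handles the bias and the variance together. Beyond this we use only Fubini's theorem and the inequalities of Markov, Jensen and Cauchy–Schwarz.

Two conditions are implicit in the proofs of [ST], and we make them explicit. The minimal leaf size refers to the pruning sample. When one sample both grows and prunes the trees, there are fewer variables than observations. Neither condition can simply be dropped (Section 5 and Remark 1).

Section 2 fixes the notation, and Sections 3 and 4 state the results. Section 5 gives an example about the leaf size. The lemmas are in Section 6 and the proofs of the propositions in Section 7.

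## 2. Preliminaries

### 2.1. Overview of CART and variable selection

We observe independent copies of a pair $(X,Y)$, where $X\in\mathbb R^p$ has law $\mu$. For each nonempty set $M$ of variables, a subsample $\mathcal L_1$ is used to grow a binary tree $T_{max}^{(M)}$ with splits $\{x^j\le c\}$, $j\in M$. The *candidates* are the pairs $m=(M,T)$ where $T$ is a pruned subtree of $T^{(M)}_{max}$. The model $S_m$ consists of the predictors that are constant on each of the $|T|$ leaves of $T$.

The *pruning sample* depends on the situation:

- in $(M1)$, it is a subsample $\mathcal L_2$ independent of $\mathcal L_1$;
- in $(M2)$, it is $\mathcal L_2=\mathcal L_1$.

We write it $(X_i,Y_i)_{i\le n}$ and call $(X_i)_{i\le n}$ the *design*. Let $\hat s_m$ minimize $\gamma_n(u)=\frac1n\sum_i(Y_i-u(X_i))^2$ over $S_m$, with value $0$ on empty leaves. The selected estimator is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat s_m)+pen(m)$ over the candidates. Put
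$$w_M=|M|\Big(1+\log\frac p{|M|}\Big),\qquad V_M=(|M|+1)\Big(1+\log\frac n{|M|+1}\Big).$$
For a scale $W$ that depends on the framework, the penalties of [ST] are
$$pen(M,T)=\frac Wn\times\begin{cases}\alpha|T|+\beta w_M&\text{in }(M1),\\ \alpha(1+V_M)|T|+\beta w_M&\text{in }(M2).\end{cases}\tag{2.1}$$

As $(\alpha,\beta)$ varies, $\tilde s$ ranges over a finite set $\mathcal G$ of cardinality $\mathcal K$. The final estimator $\tilde{\tilde s}$ minimizes over $\mathcal G$ the contrast on an independent test sample $\mathcal L_3$ of size $n_3$.

**Remark 1.** In $(M2)$ we assume $p<n$, as required by the Vapnik–Chervonenkis count used in [ST]. Some restriction is necessary: for fixed $n$, the penalty of the full set of variables tends to $-\infty$ as $p\to\infty$.

### 2.2. The context

In classification, $Y$ and the predictors take values in $\{0,1\}$. Let $\eta(x)=\mathbb E[Y|X=x]$ and $s=\mathbf 1_{\eta\ge1/2}$. We assume the margin condition $|2\eta-1|\ge h$ for some $h\in(0,1]$. The loss and its version conditional on the design are
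$$l(s,u)=\mathbb E\big[|2\eta(X)-1|\mathbf 1_{u(X)\ne s(X)}\big],\qquad l_1(s,u)=\frac1n\sum_i|2\eta(X_i)-1|\mathbf 1_{u(X_i)\neq s(X_i)}.$$
This is the meaning given to the conditional loss in Gey (2012). Remark 3 shows that Proposition 2 also holds for $l$.

In regression, $Y_i=s(X_i)+\varepsilon_i$ with $\mathbb E[\varepsilon_i|X_i]=0$. For some $\sigma>0$ and $\rho\ge0$, we assume
$$\log\mathbb E\big[e^{\nu\varepsilon_i}\,\big|\,X_i\big]\le\frac{\sigma^2\nu^2}{2(1-\rho|\nu|)}\qquad\text{whenever }\rho|\nu|<1.\tag{2.2}$$
We write $\|\cdot\|_n$ and $\|\cdot\|_{n_3}$ for the empirical norms on the pruning and test samples, and $\|\cdot\|_\mu$ for the norm of $\mathbb L^2(\mu)$.

In the propositions, infima in $m$ are over the candidates. The positive constants $C_1$, $C_2$ and $\Sigma$ depend only on $\alpha$ and $\beta$.

## 3. Classification

Here the penalty is (2.1) with $W=1/h$.

### 3.1. Variable selection via $(M1)$ and $(M2)$

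• $(M1)$ case:

**Proposition 1.** *If $\alpha>4\log2$ and $\beta>4/3$, then*
$$\mathbb E\big[l(s,\tilde s)\,\big|\,\mathcal L_1\big]\le C_1\inf_m\Big\{\inf_{u\in S_m}l(s,u)+pen(m)\Big\}+\frac{C_2}{nh}.$$

• $(M2)$ case:

**Proposition 2.** *If $\alpha,\beta>4/3$, then for every $\xi>0$, with probability at least $1-\Sigma e^{-\xi}$,*
$$l_1(s,\tilde s)\le C_1\inf_m\Big\{\inf_{u\in S_m}l_1(s,u)+pen(m)\Big\}+\frac{C_2\,\xi}{nh}.$$

For large $\alpha$ and $\beta$, the constant $C_1$ can be taken arbitrarily close to $1$ in Proposition 1, and to $2$ in Propositions 2, 4 and 5.

### 3.2. Final selection

**Proposition 3.** *In both situations, for every $\delta\in(0,1)$,*
$$\mathbb E\big[l(s,\tilde{\tilde s})\,\big|\,\mathcal L_1,\mathcal L_2\big]\le\frac1{1-\delta}\min_{u\in\mathcal G}l(s,u)+\frac{\log\mathcal K}{\delta(1-\delta)n_3h}.$$

## 4. Regression

When $\rho>0$, we assume that $\|s\|_\infty\le R$. In $(M1)$, let $\mathcal N$ be the event that every leaf of every maximal tree contains either no design point or at least $N_{min}\ge1$ of them.

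### 4.1. Variable selection via $(M1)$ and $(M2)$

• $(M1)$ case:

**Proposition 4.** *Take $W=\sigma^2+\rho R$, $\alpha>16\log2$ and $\beta>16/3$. Suppose that $p\le\log n$ and $N_{min}\ge24(\rho^2/\sigma^2)\log n$. Then, on $\mathcal N$,*
$$\mathbb E\big[\|s-\tilde s\|_n^2\,\big|\,\mathcal L_1,(X_i)_{i\le n}\big]\le C_1\inf_m\Big\{\inf_{u\in S_m}\|s-u\|_n^2+pen(m)\Big\}+C_2\frac Wn+\frac{C\,\mathbf 1_{\rho\ne0}}{n^2},$$
*where $C=\sqrt2\,(R^2+7(\sigma+\rho)^2)$. Consequently,*
$$\mathbb E\big[\mathbf 1_{\mathcal N}\|s-\tilde s\|_n^2\,\big|\,\mathcal L_1\big]\le C_1\inf_m\Big\{\inf_{u\in S_m}\|s-u\|_\mu^2+pen(m)\Big\}+C_2\frac Wn+\frac{C\,\mathbf 1_{\rho\ne0}}{n^2}.$$

The proof in [ST] takes $\mathcal N$ for granted when it applies their Lemma 4 to $\mathcal L_2$. Under that condition, the second bound is theirs, with $n^{-2}$ in place of $(n\log n)^{-1}$.

• $(M2)$ case:

**Proposition 5.** *Take $W=\sigma^2\big(1+\frac{\rho^4}{\sigma^4}\log^2\frac np\big)+\rho R$ and $\alpha,\beta>38$. Suppose that $p\le\log n$. Then for every $\xi>0$, with probability at least $1-\Sigma e^{-\xi}-2n^{-2}\mathbf 1_{\rho\ne0}$,*
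$$\|s-\tilde s\|_n^2\le C_1\inf_m\Big\{\inf_{u\in S_m}\|s-u\|_n^2+pen(m)\Big\}+C_2\frac Wn\,\xi.$$

**Remark 2.** If $\rho=0$, the bound on $s$, the condition $p\le\log n$ and the event $\mathcal N$ are not needed. It then suffices that $\beta>8/3$, with $\alpha>8\log2$ in $(M1)$ and $\alpha>8/3$ in $(M2)$. The corresponding thresholds in [ST] are larger, namely $3$, $2+6\log2$ and $3$.

### 4.2. Final selection

For $A>0$, let
$$q(A)=\begin{cases}2^{p+1}\dfrac n{N_{min}}\exp\Big(-\dfrac{N_{min}A^2}{2(\sigma^2+\rho A)}\Big)&\text{in }(M1),\\[2ex] 2n\exp\Big(-\dfrac{A^2}{2(\sigma^2+\rho A)}\Big)&\text{in }(M2).\end{cases}$$

**Proposition 6.** *Let $A,\xi>0$. In $(M1)$ with $\rho>0$, work conditionally on $\mathcal N$. With probability at least $1-e^{-\xi}-q(A)\mathbf 1_{\rho\ne0}$, for all $\delta\in(0,1)$,*
$$\delta^2\|s-\tilde{\tilde s}\|_{n_3}^2\le(1+\delta^{-1}-\delta)\min_{u\in\mathcal G}\|s-u\|_{n_3}^2+\Big(\frac{2\sigma^2}{1-\delta}+4\rho(R+A)\Big)\frac{\log\mathcal K+\xi}{n_3}.$$

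The two bounds of [ST] follow by taking $A=R$ in $(M1)$ and $A=3\rho\log n$ in $(M2)$.

## 5. An example

This section is not used in the proofs. It shows that Proposition 4 would be false if the $N_{min}$ observations were counted only in $\mathcal L_1$.

Let $p=1$, $n=2^k$, $s=0$ and $R=1$. Let $X$ be uniform on $\{1,\dots,n\}$, and let the noise be independent and standard Laplace, so that (2.2) holds with $\sigma^2=2$ and $\rho=1$. Take $N_{min}=\lceil12\log n\rceil$ and $\mathcal L_1$ of size $nN_{min}$.

With positive probability, each value of $X$ occurs $N_{min}$ times in $\mathcal L_1$, and all the responses in $\mathcal L_1$ are as close as we wish to $X$. For a linear response, the unique best split of a dyadic block is in the middle. On this event, the maximal tree is therefore the complete tree of depth $k$.

If observation $i$ of $\mathcal L_2$ is alone in its leaf, a subtree with $k+1$ leaves isolates it. Comparing $\hat m$ with this subtree gives
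$$n\|\tilde s\|_n^2\ge\varepsilon_i^2-3(\alpha(k+1)+\beta).$$
The number of such observations is at most $n$ and has mean at least $n/e$, so it exceeds $n/6$ with probability at least $1/6$. The maximum of $r$ independent standard exponential variables has mean at least $\log r$. Hence
$$n\,\mathbb E\big[\|s-\tilde s\|_n^2\,\big|\,\mathcal L_1\big]\ge\tfrac16\log^2(n/6)-O(\log n).$$
The oracle bound, applied to the tree with one leaf, would make this quantity $O(1)$.

## 6. Appendix

This section contains four lemmas. They concern in turn one predictor, one tree, the number of trees and the selection.

**Conditioning.** The symbols $\mathbf P$ and $\mathbf E$ denote probability and expectation given:

- $\mathcal L_1$, in classification $(M1)$;
- $\mathcal L_1$ and the design, in regression $(M1)$;
- the design, in $(M2)$.

The pruning observations are independent under $\mathbf P$. For a fixed predictor $u$, set
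$$\Delta(u)=n\big(\gamma_n(u)-\gamma_n(s)\big),\qquad L(u)=\mathbf E\,\Delta(u).$$
Thus $L(u)/n$ is $l(s,u)$, $l_1(s,u)$ or $\|s-u\|_n^2$, according to the case. Let $s_m$ minimize $L$ over $S_m$.

**The collection.** In $(M1)$, let $\mathcal M$ be the set of candidates, and put $N_M=1$. In $(M2)$, let $\mathcal M$ consist of all pairs $(M,T)$ where $T$ has at most $n$ leaves and uses the $N_M=|M|n$ splits $\{x^j\le X_i^j\}$, $j\in M$, $i\le n$. Only values on the design matter in $(M2)$, so each candidate can be identified with an element of $\mathcal M$. In both situations, $\mathcal M$ is fixed under $\mathbf P$.

**The scale $\kappa$ and the event $\Omega$.** In classification, $\kappa=1/h$ and $\Omega$ is the sure event. In regression with $\rho>0$, we fix $A>0$ and set
$$\kappa=2\big(\sigma^2+\rho(2R+A)\big).$$
Then $\Omega$ is the event that the average of the $\varepsilon_i$ over each nonempty leaf of each $m\in\mathcal M$ lies in $[-A,A]$. If $\rho=0$, we take $\kappa=2\sigma^2$ and $A=R=\infty$, so that $\Omega$ is sure.

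In regression, functions are viewed as vectors of $\mathbb R^n$, with Euclidean norm $|\cdot|$ and supremum norm $|\cdot|_\infty$. Then
$$L(u)=|u-s|^2,\qquad \Delta(u)=L(u)-2\langle\varepsilon,u-s\rangle.$$

**Lemma 1 (one predictor).** *In regression, if $d\in\mathbb R^n$ is fixed and $\kappa'\ge2(\sigma^2+\rho|d|_\infty)$, then*
$$\mathbf E\exp\frac{2\langle\varepsilon,d\rangle-|d|^2}{\kappa'}\le1.\tag{6.1}$$
*In both frameworks, if $|t|\le1$ and $u$ is fixed, with $|u-s|_\infty\le2R$ in regression, then*
$$\mathbf E\exp\frac{t\Delta(u)-(t+t^2)L(u)}\kappa\le1.\tag{6.2}$$

*Proof.* By (2.2),
$$\log\mathbf E\,e^{2d_i\varepsilon_i/\kappa'}\le\frac{2\sigma^2d_i^2}{\kappa'(\kappa'-2\rho|d_i|)}\le\frac{d_i^2}{\kappa'}.$$
Summing over $i$ gives (6.1). The choice $d=-t(u-s)$ gives (6.2) in regression.

In classification, $\Delta(u)$ is the sum of the variables $\zeta_i=\mathbf 1_{u(X_i)\ne Y_i}-\mathbf 1_{s(X_i)\neq Y_i}$. The margin condition gives $h\,\mathbf E\zeta_i^2\le\mathbf E\zeta_i$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
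$$\mathbf E\,e^{th\zeta_i}\le1+(t+t^2)h\,\mathbf E\zeta_i\le e^{(t+t^2)h\,\mathbf E\zeta_i}.$$
Multiplying over $i$ gives (6.2). ∎

The next lemma is the main step.

**Lemma 2 (one tree).** *Let $\theta\in(0,1)$, $t=\frac34(1-\theta)$ and $\lambda=t/\kappa$. For every $m=(M,T)\in\mathcal M$,*
$$\mathbf E\Big[\mathbf 1_\Omega\,e^{\lambda(\theta L(\hat s_m)-\Delta(\hat s_m))}\Big]\le2^{|T|}\qquad\text{and}\qquad\mathbf E\,e^{\lambda(\Delta(s_m)-2L(s_m))}\le1.$$

*Proof.* The second bound follows from (6.2) and $t^2\le t$. In regression, (6.2) applies because $s_m$ averages $s$ over the leaves, so that $|s_m-s|_\infty\le2R$. We turn to the first bound.

*Classification.* Apply (6.2) with $-t$. As $\theta\le1-t$, we get $\mathbf E\,e^{\lambda(\theta L(u)-\Delta(u))}\le1$ for each $u\in S_m$. Sum over the at most $2^{|T|}$ elements of $S_m$, one of which is $\hat s_m$.

*Regression.* Now $S_m$ is a subspace of $\mathbb R^n$ of dimension $D\le|T|$. Let $z$ be the orthogonal projection of $\varepsilon$ on $S_m$, and let $b=s_m-s$. Then $b\perp S_m$ and $\hat s_m-s=b+z$, so
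$$L(\hat s_m)=|b|^2+|z|^2,\qquad\Delta(\hat s_m)=|b|^2-|z|^2-2\langle\varepsilon,b\rangle.$$
Put $U=2t\langle\varepsilon,b\rangle-t^2|b|^2$. Since $t\le1-\theta$ and $t(1+\theta)\le\frac34$,
$$t\big(\theta L(\hat s_m)-\Delta(\hat s_m)\big)\le U+\tfrac34|z|^2.\tag{6.3}$$

For a fixed $v\in S_m$, consider
$$F(v)=2\langle\varepsilon,tb+v\rangle-|tb+v|^2=U+|z|^2-|v-z|^2.$$
Let $\bar v$ be obtained by clipping each coordinate of $v$ to $[-A,A]$. It is still constant on the leaves, so $\bar v\in S_m$. On $\Omega$, the coordinates of $z$ lie in $[-A,A]$. Hence $|\bar v-z|\le|v-z|$, that is, $F(v)\le F(\bar v)$. Since $|tb+\bar v|_\infty\le2R+A$, inequality (6.1) gives
$$\mathbf E\big[\mathbf 1_\Omega\,e^{F(v)/\kappa}\big]\le\mathbf E\,e^{F(\bar v)/\kappa}\le1\qquad\text{for every }v\in S_m.$$

Integrate this bound against the probability density $(3\pi\kappa)^{-D/2}e^{-|v|^2/(3\kappa)}$ on $S_m$. Completing the square,
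$$F(v)-\tfrac13|v|^2=U+\tfrac34|z|^2-\tfrac43\big|v-\tfrac34z\big|^2.$$
By Fubini's theorem,
$$2^{-D}\,\mathbf E\Big[\mathbf 1_\Omega\,e^{(U+\frac34|z|^2)/\kappa}\Big]\le1,$$
and (6.3) concludes the proof. ∎

**Lemma 3 (weights).** *Let $x_m=|T|\log(8N_M)+w_M$. For $a>1$ and $\Sigma=1/(e^{a-1}-1)$,*
$$\sum_{m\in\mathcal M}2^{|T|}e^{-ax_m}\le\Sigma/2.$$
*Moreover, in $(M2)$, $\log(8N_M)\le1+V_M$.*

*Proof.* Fix $M$. Grow a random tree by tossing a fair coin at each node to decide whether it splits, and by choosing each split uniformly among $N_M$ possibilities. In $(M1)$ one possibility suffices, because a pruned subtree is determined by its shape. A given $T$ is obtained with probability
$$2^{-(2|T|-1)}N_M^{-(|T|-1)}\ge2(4N_M)^{-|T|}.$$
Therefore $\sum_T(4N_M)^{-|T|}\le1/2$. Next, there are at most $(ep/k)^k=e^{w_M}$ sets $M$ of size $k$, and $w_M\ge k$. Thus $\sum_Me^{-aw_M}\le\sum_{k\ge1}e^{-(a-1)k}=\Sigma$. The first claim follows from $2^{|T|}e^{-ax_m}\le(4N_M)^{-|T|}e^{-aw_M}$.

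For the second claim, let $r=|M|+1\le n$. We have $e^r\ge3r(r-1)$, directly for $r=2,3$ and then by induction. So $e^{V_M}=e^r(n/r)^r\ge e^rn/r\ge3N_M$, and $3e>8$. ∎

**Lemma 4 (selection).** *Suppose that $n\,pen(m)\ge K\kappa x_m$ on $\mathcal M$, for some $K>4/3$. Choose $\theta$ in Lemma 2 so that $a=Kt>1$, and take $\Sigma$ from Lemma 3. Let $B$ be the minimum of $L(s_m)+n\,pen(m)$ over the candidates.*

1. *For $\xi>0$, we have $\theta L(\tilde s)\le2B+2\xi/\lambda$ with $\mathbf P$-probability at least $1-\Sigma e^{-\xi}-\mathbf P(\Omega^c)$.*
2. *In $(M1)$, we have $\theta\,\mathbf E[\mathbf 1_\Omega L(\tilde s)]\le2B+\Sigma/\lambda$. If $\Omega$ is sure, $2B$ can be replaced by $B$.*

*Proof.* Set
$$Z=\max_{m\in\mathcal M}\big\{\theta L(\hat s_m)-\Delta(\hat s_m)-n\,pen(m)\big\},\qquad Z'=\max_{m\in\mathcal M}\big\{\Delta(s_m)-2L(s_m)-n\,pen(m)\big\}.$$
Bound the exponential of each maximum by the sum of the exponentials. As $\lambda n\,pen(m)\ge ax_m$, Lemmas 2 and 3 give
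$$\mathbf E[\mathbf 1_\Omega e^{\lambda Z}]\le\Sigma/2,\qquad\mathbf E\,e^{\lambda Z'}\le\Sigma/2.$$
Let $m$ be a candidate attaining $B$. By the definition of $\tilde s$, we have $\Delta(\tilde s)+n\,pen(\hat m)\le\Delta(s_m)+n\,pen(m)$. Hence
$$\theta L(\tilde s)\le Z+\Delta(s_m)+n\,pen(m)\le Z+Z'+2B.\tag{6.4}$$
Markov's inequality gives the first claim. In $(M1)$, $m$ and $B$ are fixed under $\mathbf P$, and $y\le e^y$ gives the second. If $\Omega$ is sure, take expectations in the first inequality of (6.4) and use $\mathbf E\Delta(s_m)=L(s_m)$. ∎

## 7. Proofs

Suppose that $\kappa\le cW$ for a numerical constant $c$. By the definition of $x_m$ and the last claim of Lemma 3, the penalty (2.1) satisfies the hypothesis of Lemma 4 as soon as
$$\beta>\frac{4c}3\qquad\text{and}\qquad\alpha>\begin{cases}4c\log2&\text{in }(M1),\\4c/3&\text{in }(M2).\end{cases}\tag{7.1}$$
Then $K$, $\theta$, $t$ and $\Sigma$ can be chosen as functions of $(\alpha,\beta)$, and $1/\lambda\le cW/t$. It remains to find $c$ and to deal with $\Omega^c$.

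### 7.1. Classification

#### 7.1.1. Proof of Propositions 1 and 2

Here $c=1$ and $\Omega$ is sure. After division by $n\theta$, the second claim of Lemma 4 is Proposition 1, with $C_1=1/\theta$. The first claim is Proposition 2, with $C_1=2/\theta$. □

#### 7.1.2. Proof of Proposition 3

Condition on $\mathcal L_1$ and $\mathcal L_2$, and define $\Delta$ and $L=n_3\,l(s,\cdot)$ on the test sample. By (6.2) with $t=-\delta$ and Jensen's inequality,
$$\mathbf E\max_{u\in\mathcal G}\{(1-\delta)L(u)-\Delta(u)\}\le\frac{\log\mathcal K}{\delta h}.$$
The result follows because $\mathbf E\Delta(\tilde{\tilde s})=\mathbf E\min_{\mathcal G}\Delta\le\min_{\mathcal G}L$. □

### 7.2. Regression

If $\rho=0$, then $c=2$ and $\Omega$ is sure. Lemma 4 gives the bounds conditional on the design, and (7.1) gives the thresholds of Remark 2.

Suppose now that $\rho>0$. For a nonempty set $J$ of indices, apply (6.1) with $d=\pm A\mathbf 1_J$ and Markov's inequality:
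$$\mathbf P\Big(\Big|\sum_{i\in J}\varepsilon_i\Big|>A|J|\Big)\le2\exp\Big(-\frac{|J|A^2}{2(\sigma^2+\rho A)}\Big).$$
A bound on averages passes to disjoint unions. To ensure $\Omega$ in $(M2)$, it therefore suffices to control the $n$ singletons. In $(M1)$, it suffices to control the nonempty leaves of the maximal trees, and on $\mathcal N$ there are at most $2^pn/N_{min}$ of these. In both cases,
$$\mathbf P(\Omega^c)\le q(A).\tag{7.2}$$

#### 7.2.1. Proof of Proposition 4

Take $A=\sigma^2/\rho$, so that $\kappa=4W$. The second claim of Lemma 4, with $c=4$, bounds the contribution of $\Omega$. On $\mathcal N$, (7.2) gives
$$\mathbf P(\Omega^c)\le2^{p+1}n\cdot n^{-6}\le2n^{-4}.$$

Since $\tilde s$ is an orthogonal projection of $s+\varepsilon$, we always have $\|s-\tilde s\|_n^2\le R^2+\|\varepsilon\|_n^2$. Use $y^4\le24\cosh y$ and (2.2) with $\nu=\pm1/(\sigma+\rho)$ to get
$$\mathbf E\|\varepsilon\|_n^4\le\max_i\mathbf E\varepsilon_i^4\le24\sqrt e\,(\sigma+\rho)^4\le49(\sigma+\rho)^4.$$
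By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ is at most $C/n^2$. This proves the first bound.

For the second bound, with any $\rho\ge0$, integrate over the design. The models depend only on $\mathcal L_1$, the mean of an infimum is at most the infimum of the means, and $\mathbb E\|s-u\|_n^2=\|s-u\|_\mu^2$ for fixed $u$. □

#### 7.2.2. Proof of Proposition 5

Take $A=\sigma^2/\rho+12\rho\log n$. Since $\sigma^2\le\rho A$, (7.2) gives $\mathbf P(\Omega^c)\le2ne^{-A/(4\rho)}\le2n^{-2}$. From $p\le\log n\le\sqrt n$ we get $\rho^2\log n\le2\rho^2\log(n/p)\le W$. Hence
$$\kappa=4(\sigma^2+\rho R)+24\rho^2\log n\le28W.$$
Apply the first claim of Lemma 4 with $c=28$. □

#### 7.2.3. Proof of Proposition 6

This argument is essentially that of [ST]. Condition on $\mathcal L_1$, $\mathcal L_2$ and the test design, and define $L$ and $\varepsilon$ on the test sample. If $\rho>0$, by (7.2) we may assume $\Omega$, on which every $u\in\mathcal G$ is bounded by $R+A$.

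Let $u^*$ minimize $L$ over $\mathcal G$, and fix $\delta$. Apply (6.1) to $d=(1-\delta)(u-u^*)$ and take a union bound. With probability at least $1-e^{-\xi}$, for all $u\in\mathcal G$,
$$2\langle\varepsilon,u-u^*\rangle\le(1-\delta)|u-u^*|^2+\Big(\frac{2\sigma^2}{1-\delta}+4\rho(R+A)\Big)(\log\mathcal K+\xi).$$
For $u=\tilde{\tilde s}$, the left side is at least $L(u)-L(u^*)$. Moreover, $|u-u^*|^2\le(1+\delta)L(u)+(1+\delta^{-1})L(u^*)$. This gives the stated bound for each fixed $\delta$. The resulting upper bounds on $L(\tilde{\tilde s})$ are deterministic under the conditioning, so their infimum over $\delta$ holds with the same probability. □

**Remark 3 (variants of $(M2)$).**

(a) Lemma 4 only needs the factor $\log(8|M|n)$ in place of $1+V_M$. With this smaller penalty, the condition $p<n$ is unnecessary.

(b) Other families of splits can be used, with $N_M$ the number of ways in which they divide the design. Under the bound $N_M\le e^{V_M}$ used in [ST], it suffices to multiply the threshold for $\alpha$ by $\log8$.

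(c) If the split points are observed values, Proposition 2 also holds with $l$ in place of $l_1$, for $\alpha>2$. We use the compression argument of Littlestone and Warmuth (1986). Do not condition on the design, take $L=n\,l(s,\cdot)$, and index the splits by the pairs $(j,i)$. For a given tree, condition on the at most $|T|$ observations that its splits name. Then $S_m$ and $s_m$ are fixed, and the proof of Lemma 1 applies to the other observations. Each named observation adds at most $t(1+\theta)\le3/4$ to the exponents in Lemma 2. So it suffices to add $\frac34|T|\le\frac12|T|\log(8N_M)$ to $x_m$, which raises the threshold for $\alpha$ from $4/3$ to $2$.

## References

Baraud, Y. (2010). A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. *Bernoulli* 16. arXiv:0909.1863.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.

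Birgé, L., Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Blanchard, G., Schäfer, C., Rozenholc, Y., Müller, K.-R. (2007). Optimal dyadic decision trees. *Machine Learning* 66, 209–241.

Breiman, L., Friedman, J., Olshen, R., Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

de la Peña, V. H., Klass, M. J., Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

Gey, S. (2012). Risk bounds for CART classifiers under a margin condition. *Pattern Recognition* 45. arXiv:0902.3130.

Gey, S., Mary-Huard, T. (2014). Risk bounds for embedded variable selection in classification trees. *IEEE Trans. Inform. Theory* 60. arXiv:1108.0757.

Gey, S., Nédélec, É. (2005). Model selection for CART regression trees. *IEEE Trans. Inform. Theory* 51.

Hsu, D., Kakade, S., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

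Littlestone, N., Warmuth, M. (1986). Relating data compression and learnability. Manuscript.

Sauvé, M. (2009). Histogram selection in non Gaussian regression. *ESAIM Probab. Stat.* 13.

[ST] Sauvé, M., Tuleau-Malot, C. (2011). Variable selection through CART. arXiv:1101.0689. Published in *ESAIM Probab. Stat.* 18 (2014), 770–798. Our numbering and comments refer to the arXiv version.

Scott, C., Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* 52.

Spokoiny, V. (2013). Sharp deviation bounds for quadratic forms. arXiv:1302.1699.

Xu, Z., Ghosh, S., Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52.
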